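\documentclass[onecolumn,journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kb}{\bar K}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{define}{Definition}[section]

\title{The Sharp Restricted Isometry Threshold of Multiple Choice Hard Thresholding Pursuit with a Loose Sparsity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a sparse vector together with its sparsity order $K$ when only an upper bound $\Kb$ is given. The Multiple Choice Hard Thresholding Pursuit (MCHTP) of Mukhopadhyay and Mishra is known to solve this problem, with unit step size and noiseless measurements, if the restricted isometry constant $\delta_{2\Kb+K}$ is of order $1/(R\sqrt K)$, where $R$ is the dynamic range of the signal. We prove that, as $\Kb/K$ grows, the exact threshold for almost sure recovery tends to $2/\sqrt5\approx0.894$, with a correction of order $\sqrt{K/\Kb}$. We also determine the limiting threshold for every step size in $(0,1]$. Below it, the unmodified algorithm with a sufficiently loose bound identifies the support and the sparsity order in finite time, even under small measurement noise, and the expected number of iterations is $\Kb+O(K)$. The same threshold holds for ordinary hard thresholding pursuit with an overestimated sparsity, for which the usual unit step analysis stops at $1/\sqrt2$.
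\end{abstract}

\section{Introduction}
Compressed sensing asks for a vector $x\in\mathbb R^N$ with $K$ nonzero entries, given measurements $y=\Phi x+e$. Greedy methods such as iterative hard thresholding (IHT) and hard thresholding pursuit (HTP)~\cite{foucart} are inexpensive, and their guarantees are expressed through the restricted isometry constants (RICs) $\delta_k$ of $\Phi$. For example, $\delta_{3K}<1/\sqrt3$ suffices for HTP~\cite{foucart}, and $\delta_{3K}<(\sqrt5-1)/2$ suffices for IHT~\cite{zhao}. These results take $K$ as an input. Often only a loose bound $\Kb$ is available, and $K$ itself has to be estimated.

Several variants of HTP deal with an unknown $K$. Graded HTP~\cite{bouchot} enlarges the support by one index per iteration. The adaptive HTP of Zhang \emph{et al.}~\cite{zhang} runs HTP at every level up to a bound and then selects a model. Its guarantees, which concern sub-Gaussian noise, need an RIC below $0.3478$. MCHTP, due to Mukhopadhyay and Mishra~\cite{mchtp}, updates the vector and the order together in a single run. Their convergence theorem treats the step size $\mu=1$ and $e=0$, and it rests on the condition
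\begin{equation}\label{eq:old}
\delta_{2\Kb+K}<\frac1{1+(3+5R)\sqrt{2K}},\qquad R=\frac{x_{\max}}{x_{\min}},
\end{equation}
with a decision tolerance $\epsilon$ smaller than $x_{\min}^2/K$.

There are two established ways to analyze HTP at an overestimated level. The first, represented by Jain, Tewari and Kar~\cite{jain} and Yuan, Li and Zhang~\cite{yuan}, allows any RIC $\delta<1$ once the level is large enough. It uses a short step, $\mu\le1/(1+\delta)$, which makes the residual decrease, and so it excludes $\mu=1$. The second follows Foucart~\cite{foucart} and contracts the Euclidean error in every iteration. It applies to $\mu=1$, but even with the tight thresholding bound of Shen and Li~\cite{shen} its contraction factor exceeds $\delta/\sqrt{1-\delta^2}$, so it cannot pass $1/\sqrt2$. To our knowledge, no published result gives a unit step guarantee for HTP beyond this value.

In this paper we show that the threshold for a loose bound $\Kb$ is
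\begin{equation}\label{eq:star}
\delta_\star(\mu)=
\begin{cases}
1,&0<\mu\le1/2,\\[1mm]
\dfrac{1+\mu}{\sqrt{\mu^2+4\mu}},&1/2<\mu\le1.
\end{cases}
\end{equation}
In particular, $\delta_\star(1)=2/\sqrt5$. Our contributions are the following.
\begin{enumerate}
\item If $\delta_{2\Kb+K}\le\delta<\delta_\star(\mu)$ and $\Kb/K$ exceeds an explicit constant, MCHTP recovers the support and the order in finite time. The condition on the RIC involves neither $K$ nor $R$, noise is allowed, and $\epsilon$ may be a constant multiple of $x_{\min}^2$. We also bound the error and the waiting time (Theorem~\ref{thm:main}).
\item The value $\delta_\star(\mu)$ cannot be increased, however $\epsilon$ is tuned. For $\mu=1$ we determine the order of the correction at finite $\Kb/K$ (Theorem~\ref{thm:sharp}).
\item For every $\Kb\ge K$, condition~\eqref{eq:old} can be replaced by $\delta_{2\Kb+K}<(2+K/\Kb)^{-1/2}$ (Proposition~\ref{prop:all}).
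\end{enumerate}
Our main tool is a Lyapunov function of the support. Deriving such functions from quadratic inequalities between consecutive iterates is a familiar method in convex optimization~\cite{lessard}. The use of the surplus of selected indices to control the missed ones comes from~\cite{jain,shen}.

\section{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $[k]=\{1,\dots,k\}$, and $A=\Phi^\top\Phi$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The set $L_k(v)$ consists of the indices of the $k$ largest entries of $v$ in magnitude. Ties are broken by index, so these sets are nested. The support of $x$ is $\Lambda$, with $|\Lambda|=K\ge1$, and $x_{\min},x_{\max}$ are the extreme magnitudes of $x$ on $\Lambda$. We assume $\max\{K,2\}\le\Kb\le N$ and $0<\mu\le1$.

The RIC $\delta_k$ is the maximum of $\norm{A_{UU}-I}$ over $|U|\le k$. Throughout, $\delta$ is a number with $\delta_{2\Kb+K}\le\delta<1$. Thus, if $|U|\le2\Kb+K$ and $v$ is supported in $U$,
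\begin{equation}\label{eq:rip}
\norm{((I-\mu A)v)_U}\le\norm v,\qquad \norm{(Av)_U}\le2\norm v,\qquad \norm{(\Phi^\top e)_U}\le\sqrt2\norm e.
\end{equation}
Let $\hat x(S)$ minimize $\norm{y-\Phi z}^2$ over the vectors $z$ supported in $S$, and let $E(S)$ be the minimum. By orthogonality,
\begin{equation}\label{eq:pyth}
E(S')-E(S)=\norm{\Phi(\hat x(S)-\hat x(S'))}^2\qquad\text{for }S'\subseteq S.
\end{equation}
Probabilities and expectations refer only to the random draws of the algorithm.

\section{The MCHTP Algorithm}
\begin{algorithm}[h]
\caption{MCHTP~\cite{mchtp}}\label{alg}
\begin{algorithmic}[1]
\Require $y,\Phi,\Kb,\mu$ and $\epsilon>0$. Set $x^0=0$, $K_0=0$, $S_0=S_0^+=\emptyset$.
\For{$t=1,2,\dots$}
\State Draw $J_t$ uniformly from $[\Kb]\setminus\{K_{t-1}\}$.
\State $u^t=x^{t-1}+\mu\Phi^\top(y-\Phi x^{t-1})$
\State $S_t^+=L_{\max\{K_{t-1},J_t\}}(u^t)$, \quad $S_t^-=L_{\min\{K_{t-1},J_t\}}(u^t)$
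\State $S_t=S_t^+$ if $E(S_t^-)-E(S_t^+)>\epsilon$, and $S_t=S_t^-$ otherwise.
\State $K_t=|S_t|$, \quad $x^t=\hat x(S_t)$
\EndFor
\end{algorithmic}
\end{algorithm}
Algorithm~\ref{alg} restates MCHTP with its two candidates ordered by size. Each iteration performs an HTP step at the current order and at a random order. The larger candidate is kept only if it improves the fit by more than $\epsilon$. In particular, equal fits are resolved in favor of the smaller order, as in the description in~\cite{mchtp}.

We say that MCHTP \emph{succeeds} if, with probability one, $S_t=\Lambda$ for all large $t$. Then $K_t=K$, and $x^t$ is the oracle least squares estimate $\hat x(\Lambda)$. The iterates take finitely many values, so for $e=0$ success is equivalent to the almost sure convergence $(x^t,K_t)\to(x,K)$.

\section{Convergence Analysis of MCHTP}
We begin with an outline. In~\cite{mchtp}, condition~\eqref{eq:old} is used to make the algorithm choose the larger candidate whenever the smaller order is below $K$. We do not need this property. When the smaller candidate is chosen, the two estimates are close by~\eqref{eq:pyth}, so the sets $S_t^+$ follow a perturbed HTP iteration with a random level. We construct a function that decreases along this iteration even if the residual does not. Once $S_t^+$ contains $\Lambda$, a second phase removes the surplus indices. Finally, a cycle of length two shows that the threshold is sharp.

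The analysis uses two parameters $s$ and $\eta$. For $1\le s<2$ with $s\le1/\mu$, put
\begin{equation}\label{eq:par1}
\alpha=\frac{2-s}{1+4s},\qquad \nu=\alpha s=1-\frac{(1+s)^2}{1+4s},\qquad \lambda=1-2\nu=\frac{\alpha+s}2.
\end{equation}
If $\delta<\delta_\star(\mu)$, we can choose $s$ so that $\nu<1-\delta^2$. Indeed, take $s=1/\mu$ if $\mu>1/2$, and $s$ close to $2$ otherwise. Fix such an $s$ and any $\eta\in(\nu,1-\delta^2)$, and define
\begin{equation}\label{eq:par2}
\begin{gathered}
r=\frac\eta\nu>1,\qquad w=2\eta(\nu+\alpha),\qquad a=s^2-\eta,\qquad C=\frac{34}{25\mu^2}\cdot\frac r{r-1},\\
\gamma=\min\Big\{\eta-\frac{\nu^2}\eta,\ \eta(1-\lambda^2)\Big\},\qquad \sigma=(1-\delta^2-\eta)(1-\lambda^2).
\end{gathered}
\end{equation}
All these numbers are positive. Moreover, $\alpha\le\nu\le1/5$ and $a+\gamma\le s^2\le C$.

For a support $S$, let $x-h(S)$ be the least squares estimate on $S$ from the \emph{noiseless} data $\Phi x$. Write $h=h(S)$ and $g=Ah$. Then $g_S=0$, and $h_i=x_i$ for $i\notin S$. Our Lyapunov function is
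\begin{equation}\label{eq:V}
V(S)=w\norm{h_\Lambda}^2+\sum_{i\in\Lambda\setminus S}\Big(4\nu^2x_i^2+2(s-1)x_ig_i+\frac{g_i^2}r\Big).
\end{equation}
The central inequality compares two arbitrary supports.

\begin{prop}\label{prop:two}
Let $|\Lambda\cup S\cup S'|\le2\Kb+K$, $h=h(S)$ and $u=x-h+\mu Ah$. Then
\begin{equation}\label{eq:two}
V(S')\le V(S)-\sigma\norm h^2+C\norm{u_{\Lambda\setminus S'}}^2+a\norm{u_{S\setminus\Lambda}}^2-(a+\gamma)\norm{u_{S'\setminus\Lambda}}^2.
\end{equation}
Furthermore,
\begin{equation}\label{eq:equiv}
\sigma\norm h^2\le V(S)\le9\norm h^2.
\end{equation}
\end{prop}
\begin{proof}
We apply the restricted isometry property jointly to $h(S)$ and $h(S')$, and complete squares in each coordinate. The details are in Appendix~\ref{app:two}.
\end{proof}

Next we apply this inequality along the algorithm. Let
\[
h^t=h(S_t^+),\qquad V_t=V(S_t^+),\qquad \xi=\frac{\sqrt\epsilon+\norm e}{\sqrt{1-\delta}}.
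\]
The decision rule and~\eqref{eq:pyth} give $\norm{x^t-\hat x(S_t^+)}\le\sqrt{\epsilon/(1-\delta)}$. The noise moves a least squares estimate by at most $\norm e/\sqrt{1-\delta}$. Hence
\begin{equation}\label{eq:close}
\norm{x^t-(x-h^t)}\le\xi,\qquad t\ge0.
\end{equation}
Let $\E_{t-1}$ denote expectation conditional on $J_1,\dots,J_{t-1}$.

\begin{prop}\label{prop:step}
For every $t\ge1$,
\begin{equation}\label{eq:step}
V_t\le V_{t-1}-(\sigma-Y_t)\norm{h^{t-1}}^2+70C\xi\big(\norm{h^{t-1}}+3\xi\big),
\end{equation}
where $Y_t\ge0$ satisfies $\E_{t-1}Y_t\le5CK/(\Kb-1)$, and $Y_t=0$ whenever $\gamma|S_t^+|\ge CK$.
\end{prop}
\begin{proof}
At a high level, the last term of~\eqref{eq:two} outweighs the two preceding terms. Low levels are controlled by averaging over $J_t$. The details are in Appendix~\ref{app:step}.
\end{proof}

\begin{define}
Phase I consists of the iterations $1\le t\le T_1$, where $T_1=\inf\{t:\Lambda\subseteq S_t^+\}$. Phase II consists of the later iterations. The waiting time is $W=\inf\{t:S_t=\Lambda\}$.
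\end{define}

The following lemma adapts the last phase of the analysis in~\cite{mchtp} to noisy data.

\begin{lem}\label{lem:II}
Suppose that $\norm e^2\le\epsilon\le(1-\delta)x_{\min}^2/16$, or that $e=0$ and $\epsilon<(1-\delta)x_{\min}^2$. If $T_1$ is almost surely finite, then MCHTP succeeds, $S_t=\Lambda$ for all $t\ge W$, and
\begin{equation}\label{eq:W}
\Kb-1\le\E W\le\Kb-1+\E T_1.
\end{equation}
\end{lem}
\begin{proof}
Let $|S|\le\Kb$. If $\Lambda\subseteq S$, then $E(S)\le\norm e^2\le\epsilon$. Otherwise $\sqrt{E(S)}\ge\sqrt{1-\delta}\,x_{\min}-\norm e$, which gives $E(S)>\epsilon+\norm e^2$ under either hypothesis. Therefore, whenever $\Lambda\subseteq S_t^+$, the smaller candidate is chosen exactly when it contains $\Lambda$. In particular, $\Lambda\subseteq S_{T_1}$.

Suppose that $\Lambda\subseteq S_{t-1}$. Then $\norm{x^{t-1}-x}\le\norm e/\sqrt{1-\delta}$, and
\[
u^t-x=(I-\mu A)(x^{t-1}-x)+\mu\Phi^\top e.
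\]
For $i\in\Lambda$ and $j\notin\Lambda$, \eqref{eq:rip} gives $\|(u^t-x)_{\{i,j\}}\|\le(1+\sqrt2)x_{\min}/4<x_{\min}/\sqrt2$. Thus $|u_i^t|>|u_j^t|$, and so $L_K(u^t)=\Lambda$.

By induction, $\Lambda\subseteq S_t$ throughout Phase II. In this phase $K_t=\min\{K_{t-1},J_t\}$ if $J_t\ge K$, and $K_t=K_{t-1}$ otherwise. While $K_{t-1}>K$, the value $K$ is drawn with probability $1/(\Kb-1)$, and it is then kept forever. This proves success and the upper bound. The lower bound holds because $K$ must be drawn by time $W$, and each draw equals $K$ with conditional probability at most $1/(\Kb-1)$.
\end{proof}

We can now prove the convergence theorem.

\begin{thm}\label{thm:main}
Let $\delta_{2\Kb+K}\le\delta<\delta_\star(\mu)$. Let $C,\gamma,\sigma$ be as in~\eqref{eq:par2}, and put $c=(1-\delta)\sigma^2/(1120C)^2$.
\begin{enumerate}
\item If $\Kb\ge CK/\gamma$, then MCHTP succeeds whenever
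\begin{equation}\label{eq:window}
\norm e^2\le\epsilon\le c\,x_{\min}^2.
\end{equation}
\item If $\Kb\ge1+10CK/\sigma$, then for every $e$, every $\epsilon>0$ and every $t$,
\begin{equation}\label{eq:decay}
\E\norm{x^t-x}^2\le C_1\Big(\big(1-\tfrac\sigma{36}\big)^t\norm x^2+\epsilon+\norm e^2\Big).
\end{equation}
If~\eqref{eq:window} also holds, then MCHTP succeeds, \eqref{eq:W} holds, and
\begin{equation}\label{eq:T1}
\E T_1\le C_1\min\Big\{K,\ 1+\ln\frac{\norm x}{x_{\min}}\Big\}.
\end{equation}
\end{enumerate}
Here $C_1$ depends only on $\mu,\delta$ and the chosen $s,\eta$.
\end{thm}
\begin{proof}
Under~\eqref{eq:window}, the hypothesis on $\epsilon$ in Lemma~\ref{lem:II} holds, and $\xi\le\sigma x_{\min}/(560C)$. In Phase I we have $\norm{h^{t-1}}\ge x_{\min}\ge3\xi$, so~\eqref{eq:step} becomes
\begin{equation}\label{eq:phaseI}
V_t\le V_{t-1}-\big(\tfrac34\sigma-Y_t\big)\norm{h^{t-1}}^2,\qquad1\le t\le T_1.
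\end{equation}

For part 1, call an iteration \emph{full} if $|S_t^+|=\Kb$. Whatever the past, an iteration is full with probability at least $1/\Kb$. Arbitrarily long runs of full iterations therefore occur almost surely. A full iteration in Phase I has $Y_t=0$, and lowers $V$ by at least $\frac34\sigma x_{\min}^2$. Since $V$ takes finitely many values, a sufficiently long run cannot lie inside Phase I. Thus $T_1<\infty$ almost surely, and Lemma~\ref{lem:II} applies.

In part 2 we have $\E_{t-1}Y_t\le\sigma/2$. For any $\xi$, the last term of~\eqref{eq:step} is at most $\frac\sigma4\norm{h^{t-1}}^2+C'\xi^2$, where $C'=(70C)^2/\sigma+210C$. By~\eqref{eq:equiv},
\[
\E_{t-1}V_t\le\big(1-\tfrac\sigma{36}\big)V_{t-1}+C'\xi^2.
\]
Iterating, and using $h^0=x$, \eqref{eq:equiv} and~\eqref{eq:close}, we obtain~\eqref{eq:decay}.

It remains to prove~\eqref{eq:T1}. As in~\cite{bouchot}, we use the tails of the sorted signal to remove the dynamic range. Write the right side of~\eqref{eq:phaseI} as $Z_tV_{t-1}$. By~\eqref{eq:equiv}, $Z_t\ge1/4$ and $\E_{t-1}Z_t\le1-\sigma/36$ in Phase I. Define
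\[
\Omega=\bigcup_{|S|\le\Kb,\ \Lambda\not\subseteq S}\big[V(S)/4,\,V(S)\big],\qquad \psi(v)=\int_{\Omega\cap(0,v]}\frac{dz}z.
\]
In Phase I,
\[
\psi(V_t)\le\psi(Z_tV_{t-1})\le\psi(V_{t-1})+\ln Z_t\le\psi(V_{t-1})+Z_t-1.
\]
The middle inequality is clear for $Z_t\ge1$. For $Z_t<1$ it holds because $[Z_tV_{t-1},V_{t-1}]\subseteq\Omega$. Sum up to time $\min\{n,T_1\}$, take expectations, and let $n\to\infty$. This gives $\E T_1\le36\psi(\infty)/\sigma$.

To bound $\psi(\infty)$, let $b=\|x_{\Lambda\setminus S}\|^2>0$. Since $(1-\delta)\norm{h(S)}^2\le\norm{\Phi h(S)}^2\le\|\Phi x_{\Lambda\setminus S}\|^2\le2b$, we have
\[
\sigma b\le V(S)\le\frac{18b}{1-\delta},\qquad x_{\min}^2\le b\le\norm x^2.
\]
Let $b_j$ be the sum of the squares of the $j$ smallest nonzero entries of $x$ in magnitude. Choose $j\in[K]$ with $b_{j-1}<b\le b_j$. The set $\Lambda\setminus S$ must contain an entry other than the $j-1$ smallest, so $b\ge b_j-b_{j-1}$. Hence $b\in[b_j/2,b_j]$. With $C''=\ln\frac{144}{\sigma(1-\delta)}$, these bounds give
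\[
\psi(\infty)\le\min\big\{KC'',\ C''+2\ln(\norm x/x_{\min})\big\}.
\]
This proves~\eqref{eq:T1}, and Lemma~\ref{lem:II} gives the remaining claims.
\end{proof}

The obstruction to a larger threshold is a cycle in which two groups of true indices take turns in the support, while all the false indices are replaced at every iteration.

\begin{prop}\label{prop:cycle}
Let $1/2<\mu\le1$, $s=1/\mu$ and $4\le K\le\Kb$. Put
\[
p=\lfloor K/2\rfloor-1,\qquad f=\Kb-K+p+1,\qquad \zeta=\sqrt{p/f}.
\]
Suppose that $d\in(s-1,1)$ and $\varrho=\sqrt{d^2-(s-1)^2}$ satisfy
\begin{equation}\label{eq:cyc}
\varrho>(s-1)\zeta,\qquad d^2(1+4s+2\zeta\varrho)\ge(1+s)^2.
\end{equation}
Then there are a matrix with $\delta_{2\Kb+K}<d$ and a vector with $K$ nonzero entries for which MCHTP, with $e=0$, does not succeed for any $\epsilon>0$.
\end{prop}
\begin{proof}
We prescribe the two error vectors and the two gradients of the cycle, and construct a Gram matrix that realizes them. Extra coordinates make the cycle reachable from $x^0=0$. The details are in Appendix~\ref{app:cycle}.
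\end{proof}

Let $\delta_{\rm MC}(\mu,K,\Kb)$ be the supremum of the numbers $d<1$ with the following property: for every matrix with $\delta_{2\Kb+K}\le d$ and every $x$ with $K$ nonzero entries, noiseless MCHTP succeeds for some $\epsilon>0$.

\begin{thm}\label{thm:sharp}
For each $\mu\in(0,1]$, we have $\delta_{\rm MC}(\mu,K,\Kb)\to\delta_\star(\mu)$ as $\Kb/K\to\infty$, uniformly in $K\ge4$. For $K\ge4$ and $\Kb\ge16K$,
\begin{equation}\label{eq:sharp}
\frac45-\frac8{15}\sqrt{\frac K\Kb}\ \le\ \delta_{\rm MC}(1,K,\Kb)^2\ \le\ \frac45-\frac18\sqrt{\frac{K-3}\Kb}.
\end{equation}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, the lower limit is at least $\delta_\star(\mu)$. This settles the case $\mu\le1/2$. For $\mu>1/2$, take $s=1/\mu$ and $d=\delta_\star(\mu)$. Then $d^2(1+4s)=(1+s)^2$ and $d^2-(s-1)^2=4s\nu>0$. Since $\zeta^2\le K/\Kb$, \eqref{eq:cyc} holds once $\Kb/K$ is large, and then $\delta_{\rm MC}\le\delta_\star(\mu)$.

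Now let $\mu=s=1$, so that $\nu=1/5$ and $\lambda=3/5$. Choose $\eta=r/5$ with $r=1+\frac83\sqrt{K/\Kb}\le5/3$. Then $\gamma=(r^2-1)/(5r)$, and
\[
\frac C\gamma=\frac{34r^2}{5(r+1)(r-1)^2}\le\frac{34}5\cdot\frac{25}{24}\cdot\frac{9\Kb}{64K}=\frac{255}{256}\cdot\frac\Kb K.
\]
Part 1 of Theorem~\ref{thm:main} therefore applies whenever $\delta^2<1-r/5$. This is the lower bound in~\eqref{eq:sharp}.

For the upper bound, take $d^2=4/(5+\frac32\zeta)$. Since $\zeta<1$, we have $\varrho=d>3/4$, so~\eqref{eq:cyc} holds. Finally, $\frac45-d^2\ge\frac{12}{65}\zeta$, while $\zeta^2\ge(K-3)/(2\Kb)$ and $12/(65\sqrt2)>1/8$.
\end{proof}

When $\Kb$ is close to $K$, Foucart's one-step estimate~\cite{foucart} can take the place of Proposition~\ref{prop:two}.

\begin{prop}\label{prop:all}
Let $\mu=1$, $e=0$, $\theta=K/\Kb$ and $\delta^2<1/(2+\theta)$. Put $\rho=\delta\sqrt{(1+\theta)/(1-\delta^2)}<1$. Then MCHTP succeeds whenever $0<\epsilon<(1-\delta)(1-\rho)^2x_{\min}^2$.
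\end{prop}
\begin{proof}
In a full iteration, let $P=\Lambda\setminus S_t^+$ and $F=S_t^+\setminus\Lambda$. Since $|F|=\Kb-K+|P|$, we have $|P|\le\theta|F|$, and hence $\norm{u^t_P}\le\sqrt\theta\norm{u_F^t}$. Therefore
\[
\norm{x_P}\le\norm{(u^t-x)_P}+\sqrt\theta\norm{(u^t-x)_F}\le\sqrt{1+\theta}\,\delta\norm{x^{t-1}-x}.
\]
On $S_t^+$ we have $h^t=(I-A)h^t$, so $\norm{h^t}^2\le\delta^2\norm{h^t}^2+\norm{x_P}^2$. With~\eqref{eq:close}, this gives $\norm{x^t-x}\le\rho\norm{x^{t-1}-x}+\xi$. The iterates are bounded and $\xi/(1-\rho)<x_{\min}$. A sufficiently long run of full iterations thus yields $\norm{x^t-x}<x_{\min}$, and so $\Lambda\subseteq S_t$. Such a run occurs almost surely, and Lemma~\ref{lem:II} applies.
\end{proof}

\noindent\textbf{Discussion}:
\begin{enumerate}
\item \emph{The earlier guarantee.} The hypotheses of~\cite{mchtp} imply $\delta<1/(1+8\sqrt2)$ and $\epsilon<(1-\delta)(1-(1+8\sqrt2)\delta)^2x_{\min}^2$. In that range $\rho\le2\delta$. Proposition~\ref{prop:all} therefore gives success in every case covered there.

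\item \emph{The tolerance.} The range~\eqref{eq:window} is optimal up to the value of $c$, which we have not optimized. Take $\Phi=I$ and $1<K<\Kb$. If $e=0$ and $\epsilon\ge x_{\min}^2$, the draw $K-1$ moves the algorithm away from $\Lambda$. If $e$ is supported on one index outside $\Lambda$ and $\norm e^2>\epsilon$, the draw $K+1$ does the same.

\item \emph{Ordinary HTP.} Noiseless HTP at level $\Kb$, started from zero, corresponds to $S_t=S_t^+$, $|S_t^+|=\Kb$ and $\xi=0$. If $\gamma\Kb\ge CK$, then~\eqref{eq:two}, \eqref{eq:equiv} and~\eqref{eq:count} below give $V_t\le(1-\sigma/9)V_{t-1}$. On the instance of Proposition~\ref{prop:cycle}, HTP cycles deterministically. Hence Theorem~\ref{thm:sharp} also holds for HTP. In contrast, the bound of~\cite{shen} lets unit step IHT tolerate any $\delta<1$ when $\Kb/K$ is large. The limit $2/\sqrt5$ is thus caused by the least squares step.
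\end{enumerate}

\section{Numerical Values of the Bounds}
The table lists sufficient bounds on $\delta_{2\Kb+K}$ for $\mu=1$, rounded down. They hold for every $K$ and $R$. For comparison, \eqref{eq:old} requires $\delta_{2\Kb+K}<0.016$ already for a flat signal with $K=30$.
\begin{center}
\begin{tabular}{l|ccccc}
$\Kb/K$&$1$&$4$&$16$&$100$&$\to\infty$\\\hline
Proposition~\ref{prop:all}&$0.577$&$0.666$&$0.696$&$0.705$&$0.707$\\
Lower bound in~\eqref{eq:sharp}&--&--&$0.816$&$0.864$&$0.894$
\end{tabular}
\end{center}

\section{Conclusion}
We have determined the RIC threshold for the almost sure success of MCHTP with a loose sparsity bound, for every step size up to one. At unit step it is $2/\sqrt5$. Below the threshold, the algorithm is stable under noise and finds the sparsity order in $\Kb+O(K)$ expected iterations once $\Kb/K$ is large enough. We have not determined the exact threshold at a fixed ratio $\Kb/K$ or for $\mu>1$. Our counterexample gives a failure probability of at least $1/\Kb$, so the threshold for success with high probability is a separate question.

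\appendices
\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
Let $U=\Lambda\cup S\cup S'$, $h'=h(S')$, $g=Ah$ and $g'=Ah'$. Both $h$ and $h'$ are supported in $U$. On $\mathbb R^U$, consider
\[
B=(1-\eta)I-(A_{UU}-I)^2=-\eta I+2A_{UU}-A_{UU}^2\succeq(1-\eta-\delta^2)I.
\]
Then
\[
h^\top Bh+h'^\top Bh'-2\lambda h^\top Bh'=(h'-\lambda h)^\top B(h'-\lambda h)+(1-\lambda^2)h^\top Bh\ge\sigma\norm h^2.
\]
Since $\langle g,h'\rangle=\langle g',h\rangle$ and $2\lambda=\alpha+s$, the left side equals $\sum_{i\in U}Q_i$, where
\begin{align*}
Q_i={}&-\eta(h_i^2+h_i'^2-2\lambda h_ih_i')+2g_ih_i+2g_i'h_i'\\
&-g_i^2-g_i'^2+2\lambda g_ig_i'-2\alpha g_ih_i'-2sg_i'h_i.
\end{align*}
Let $v_i$ and $v_i'$ be the contributions of the index $i$ to $V(S)$ and $V(S')$ in~\eqref{eq:V}. They vanish for $i\notin\Lambda$. With $R_i=Q_i+v_i'-v_i$, we have
\begin{equation}\label{eq:sum}
V(S')-V(S)+\sigma\norm h^2\le\sum_{i\in U}R_i.
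\end{equation}

We record three scalar facts. Put $\beta=2\nu+\alpha$ and $\phi=\nu-2\nu(\nu+\alpha)-\alpha^2$. From $\alpha\le\nu\le1/5$, $s\ge1$ and~\eqref{eq:par1},
\begin{equation}\label{eq:scalars}
\beta\le\tfrac35,\qquad \phi\ge\tfrac\nu5-\alpha^2\ge0,\qquad (\nu+\alpha)^2=\alpha(2-s)(1-\nu)\le\nu(1-\nu)=\tfrac{1-\lambda^2}4.
\end{equation}
We now bound $R_i$ in seven cases, omitting the index $i$ from $x,h,h',g,g',u$.

\emph{Case 1: $i\notin\Lambda$ and $i\in S\cap S'$.} Here $g=g'=0$ and $u=-h$, so
\[
R_i=-\eta(h'-\lambda h)^2-\eta(1-\lambda^2)u^2\le-\gamma u^2.
\]

\emph{Case 2: $i\notin\Lambda$ and $i\in S\setminus S'$.} Here $g=h'=0$ and $u=-h$, so
\[
R_i=-(g'+sh)^2+(s^2-\eta)h^2\le au^2.
\]

\emph{Case 3: $i\notin\Lambda$ and $i\in S'\setminus S$.} Here $h=g'=0$ and $u=\mu g$. Since $\alpha^2<\eta$ and $g^2\ge s^2u^2$,
\[
R_i=-\eta h'^2-2\alpha gh'-g^2\le-\Big(1-\frac{\alpha^2}\eta\Big)g^2\le-\Big(s^2-\frac{\nu^2}\eta\Big)u^2\le-(a+\gamma)u^2.
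\]

\emph{Case 4: $i\in\Lambda\cap S\cap S'$.} Here $g=g'=0$, and
\[
R_i=-(\eta+w)h^2+2\eta\lambda hh'-(\eta-w)h'^2\le0,
\]
because $w^2\le\eta^2(1-\lambda^2)$ by~\eqref{eq:scalars}.

\emph{Case 5: $i\in\Lambda$ and $i\in S'\setminus S$.} Here $h=x$ and $g'=0$. Write $h'=x+z$. Using $2-\alpha-s=4\nu$, we obtain
\begin{align*}
R_i&=-4\nu(\eta+\nu)x^2+4\eta\alpha xz-(\eta-w)z^2-\Big(1+\frac1r\Big)g^2+8\nu xg-2\alpha gz\\
&=-(g-2\nu x)^2-\frac1r(g-2\eta x+r\alpha z)^2-r\phi z^2\le0.
\end{align*}

\emph{Case 6: $i\in\Lambda$ and $i\in S\setminus S'$.} Here $g=0$, $h=x-u$ and $h'=x$, so
\[
R_i=-4\nu^2(r-1)x^2+4\eta\beta xu-\frac{r-1}rg'^2+2sg'u-(\eta+w)u^2.
\]
Maximize over $x$ and $g'$, and use $\eta+w=r(\beta^2+\phi)\ge r\beta^2$. This gives
\[
R_i\le\Big(\frac{r^2\beta^2+rs^2}{r-1}-r\beta^2\Big)u^2=\frac r{r-1}(\beta^2+s^2)u^2\le Cu^2.
\]

\emph{Case 7: $i\in\Lambda\setminus(S\cup S')$.} Here $h=h'=x$ and $u=\mu g$. Maximizing again over $x$ and $g'$,
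\begin{align*}
R_i&=-4\eta\nu x^2+8\nu xg-\Big(1+\frac1r\Big)g^2-\frac{r-1}rg'^2+2\lambda gg'\\
&\le\Big(\frac3r-1+\frac{\lambda^2r}{r-1}\Big)g^2\le\frac43\cdot\frac r{r-1}g^2\le Cu^2.
\end{align*}
We used $3/r-1\le r/(3(r-1))$, which is equivalent to $(2r-3)^2\ge0$.

Substituting the seven bounds into~\eqref{eq:sum} proves~\eqref{eq:two}. Taking $S'=S\cup\Lambda$, for which $V(S')=0$, gives the lower bound in~\eqref{eq:equiv}. For the upper bound, $\|x_{\Lambda\setminus S}\|\le\norm h$ and $\norm{g_\Lambda}\le2\norm h$ give $V(S)\le(w+4\nu^2+8)\norm h^2$. Since $w\le4/5$ and $\nu\le1/5$, this is at most $9\norm h^2$. \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}
Fix $t$, and put
\[
S=S_{t-1}^+,\quad S'=S_t^+,\quad k=|S'|,\quad h=h^{t-1},\quad u=x-h+\mu Ah,\quad \omega=\norm h+3\xi.
\]
Let $U=\Lambda\cup S\cup L_{\Kb}(u^t)$. This set contains $S'$ and $S_{t-1}$, and $|U|\le2\Kb+K$. We have $u-x=-(I-\mu A)h$ and
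\[
u^t-u=(I-\mu A)(x^{t-1}-x+h)+\mu\Phi^\top e.
\]
Thus~\eqref{eq:rip} and~\eqref{eq:close} give
\begin{equation}\label{eq:pert}
\norm{(u^t-u)_U}\le3\xi,\qquad \norm{(u^t-x)_U}\le\omega.
\end{equation}
Since $|S_{t-1}|\le k$ and $S'$ contains the $k$ largest entries of $u^t$,
\begin{equation}\label{eq:tail}
\|u^t_{U\setminus S'}\|\le\|u^t_{U\setminus S_{t-1}}\|\le\norm{(u^t-x^{t-1})_U}\le2\norm{x^{t-1}-x}+\sqrt2\norm e\le2\omega.
\end{equation}

Let $F=S_{t-1}\setminus\Lambda$ and $F'=S'\setminus\Lambda$, and define
\[
D=C\|u^t_{\Lambda\setminus S'}\|^2+a\|u^t_F\|^2-(a+\gamma)\|u^t_{F'}\|^2.
\]
By~\eqref{eq:pert} and~\eqref{eq:tail}, each of these three norms is at most $2\omega$. Each also differs by at most $3\xi$ from the corresponding norm in~\eqref{eq:two}. For the first and third, this follows from~\eqref{eq:pert}. For the second, the normal equations give $u^t_F=x^{t-1}_{\Lambda^c}$ and $u_{S\setminus\Lambda}=(x-h)_{\Lambda^c}$, so it follows from~\eqref{eq:close}. Corresponding squares therefore differ by at most $3\xi(4\omega+3\xi)\le15\xi\omega$. Since $a+\gamma\le C$, Proposition~\ref{prop:two} yields
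\begin{equation}\label{eq:VD}
V_t\le V_{t-1}-\sigma\norm h^2+D+45C\xi\omega.
\end{equation}

We bound $D$ in two ways. First, by~\eqref{eq:tail},
\begin{equation}\label{eq:crude}
D\le C\|u^t_{\Lambda\setminus S'}\|^2+a\|u^t_{F\setminus F'}\|^2\le C\|u^t_{U\setminus S'}\|^2\le4C\omega^2.
\end{equation}
Second, let $\tau_j$ be the $j$th largest magnitude in $u^t$, and let $m=|\Lambda\setminus S'|$. Then $|F'|=k-K+m$ and $|F|\le k$. Magnitudes are at least $\tau_k$ on $S'$ and at most $\tau_k$ elsewhere. Hence
\[
\|u^t_F\|^2-\|u^t_{F'}\|^2\le(|F|-|F'|)\tau_k^2\le(K-m)\tau_k^2,
\]
and consequently
\begin{equation}\label{eq:count}
D\le\big(Cm+a(K-m)-\gamma(k-K+m)\big)\tau_k^2\le(CK-\gamma k)\tau_k^2.
\end{equation}

Set $Y_t=\max\{D,0\}/\omega^2$. By~\eqref{eq:count}, $Y_t=0$ if $\gamma k\ge CK$. Since $k\ge J_t$, we also have $Y_t\le CK\tau_{J_t}^2/\omega^2$, and~\eqref{eq:crude} gives $Y_t\le4C$. The numbers $\omega$ and $\tau_j$ are determined before $J_t$ is drawn. By~\eqref{eq:pert},
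\[
\sum_{j=K+1}^{\Kb}\tau_j^2\le\|u^t_{L_{\Kb}(u^t)\setminus\Lambda}\|^2\le\omega^2.
\]
Each value of $J_t$ has conditional probability at most $1/(\Kb-1)$. Treating $J_t\le K$ and $J_t>K$ separately, we obtain
\[
\E_{t-1}Y_t\le\frac{4CK+CK}{\Kb-1}.
\]
Finally, $\omega^2-\norm h^2\le6\xi\omega$, so $D\le Y_t\norm h^2+24C\xi\omega$. Substituting this into~\eqref{eq:VD} proves~\eqref{eq:step}. \qed

\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}
\emph{The Gram matrix.} Put $q=\varrho+\zeta$, $z=q/(1-d^2)$ and $X=(z+\zeta)/2$. We claim that the inequalities
\begin{equation}\label{eq:planes}
(z-q)^2+(s'+1)^2<d^2(z^2+1),\qquad \varrho^2+(s'-1)^2<d^2(\zeta^2+1)
\end{equation}
hold at $s'=s$. The second follows from the definition of $\varrho$. By the choice of $z$, the first is equivalent to $q^2d^2>(1-d^2)((1+s)^2-d^2)$. On expansion, this reads
\[
d^2(1+4s+2\zeta\varrho+\zeta^2)>(1+s)^2,
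\]
which follows from~\eqref{eq:cyc}. By continuity, we may fix $s'>s$ satisfying~\eqref{eq:planes}.

Take disjoint index sets $P_1,P_2$ of size $p$ and $F_1,F_2$ of size $f$. Their normalized indicator vectors, in this order, are orthonormal in $\mathbb R^{2p+2f}$. In these four coordinates, define $x^\circ=(X,X,0,0)$ and
\begin{align*}
h^{(1)}&=(X,X-\zeta,1,0),&g^{(1)}&=(q,0,0,-s'),\\
h^{(2)}&=(X-\zeta,X,0,1),&g^{(2)}&=(0,q,-s',0).
\end{align*}
We seek a symmetric matrix $G$ with $Gh^{(j)}=g^{(j)}$ for $j=1,2$. Taking the sum and the difference, this means that $G-I$ must map
\begin{align*}
(z,z,1,1)&\longmapsto(q-z,\,q-z,\,-s'-1,\,-s'-1),\\
(\zeta,-\zeta,1,-1)&\longmapsto(\varrho,\,-\varrho,\,s'-1,\,1-s').
\end{align*}
The two requirements concern two orthogonal planes. On each plane, a multiple of a reflection gives the required map, and its norm is the ratio of the lengths of the two vectors. Both ratios are less than $d$ by~\eqref{eq:planes}. Setting $G-I=0$ on the orthogonal complement gives a symmetric $G$ with $\norm{G-I}<d<1$.

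\emph{The instance.} Let $\ell=K-1-2p\in\{1,2\}$. Add a first block $I_0$ of $\ell$ coordinates and one last coordinate. Let $v$ be the indicator vector of $P_2\cup F_1$, and set
\[
\Phi=\begin{pmatrix}I_\ell&\kappa\mathbf 1v^\top&0\\0&G^{1/2}&0\\0&0&1\end{pmatrix},\qquad x=(H\mathbf 1,\ x^\circ,\ \chi).
\]
Choose $\kappa>0$ so small that $\norm{\Phi^\top\Phi-I}<d$. Choose $0<\chi<\min\{X/\sqrt p,\sqrt{(1-d)/f}\}$, and finally take $H$ sufficiently large. The vector $x$ has $K$ nonzero entries, of which $\chi$ is the unique smallest. The sets
\[
\Sigma_1=I_0\cup P_2\cup F_1,\qquad \Sigma_2=I_0\cup P_1\cup F_2
\]
both have $\ell+p+f=\Kb$ elements.

\emph{The cycle.} The vector $x^\circ-h^{(1)}=(0,\zeta,-1,0)$ is supported on $P_2\cup F_1$, where $g^{(1)}$ vanishes. The coordinates in $I_0$ can fit the first $\ell$ measurements exactly. The normal equations therefore give, for $j=1$ and likewise for $j=2$,
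\[
\hat x(\Sigma_j)=\big((H+\kappa v^\top h^{(j)})\mathbf 1,\ x^\circ-h^{(j)},\ 0\big),\qquad \Phi^\top\big(y-\Phi\hat x(\Sigma_j)\big)=(0,\ g^{(j)},\ \chi).
\]
If $S_{t-1}=\Sigma_1$, the entries of $u^t$ have the following magnitudes:
\[
\begin{array}{c|c|c|c|c}
I_0&P_1&F_2&P_2\cup F_1&\text{last}\\\hline
H+\kappa v^\top h^{(1)}&\mu q/\sqrt p&\mu s'/\sqrt f&1/\sqrt f&\mu\chi
\end{array}
\]
By~\eqref{eq:cyc}, $\mu q>\zeta$. Also $\mu s'>1$. The first three magnitudes thus exceed $1/\sqrt f$, and the other two do not. Hence $L_{\Kb}(u^t)=\Sigma_2$. In the same way, $S_{t-1}=\Sigma_2$ gives $L_{\Kb}(u^t)=\Sigma_1$.

Every entry of $\hat x(\Sigma_j)$ on $\Sigma_j$ has magnitude at least $1/\sqrt f$. By~\eqref{eq:pyth}, every proper subset $S$ of $\Sigma_j$ satisfies
\begin{equation}\label{eq:gap}
E(S)-E(\Sigma_j)\ge(1-d)/f>\chi^2.
\end{equation}

\emph{Failure for every tolerance.} The vector $u^1$ equals $\mu H(\mathbf 1,\kappa\ell v,0)$ plus a vector independent of $H$. Thus $L_{\Kb}(u^1)=\Sigma_1$ for large $H$.

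Suppose that $\epsilon<\chi^2$. With probability $1/\Kb$, the first draw is $\Kb$. On this event, \eqref{eq:gap} forces the larger candidate in every iteration, and $S_t$ alternates between $\Sigma_1$ and $\Sigma_2$ forever.

Suppose instead that $\epsilon\ge\chi^2$. If $S_{t-1}=\Lambda$, then $u^t=x$. The draw $J_t=K-1$ removes the last coordinate at a cost of $\chi^2$, and is therefore accepted. This draw has probability $1/(\Kb-1)$ each time, so the probability of staying at $\Lambda$ forever is zero. In neither case does MCHTP succeed.

The example can be made underdetermined by placing $\Phi$ in a block diagonal matrix with any wide matrix satisfying $\delta_{2\Kb+K}<d$, and padding $x$ with zeros. The added entries of $u^t$ vanish, so the argument is unchanged. \qed
\end{document}
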